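# Approximate Poisson-Binomial Logistic Regression with Precincts of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Fishman and Rosenman proved that the Gaussian approximate MLE in Poisson-Binomial logistic regression is consistent and asymptotically normal. Their proof fixes the precinct size and assumes identifiability and exact global optimization. We prove a finite-sample theorem that allows arbitrary precinct sizes and growing dimension. When voters are sampled independently within precincts, identifiability follows from the rank condition of ordinary logistic regression. In fixed dimension, normality then holds whenever the average precinct size is small compared with the number of precincts. If every precinct has at least $m$ voters, the approximation loses only an $O(1/m)$ fraction of the Fisher information. Both statements are sharp. Given polynomially many precincts, we also compute the global optimum in polynomial time.

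## 1. Introduction

Ballots are secret, but precinct totals are public. Ecological inference uses these totals to learn how different kinds of people vote. Its methods range from Goodman's regression [9] to distribution regression [8] and semiparametric estimators [13].

When covariates are recorded for each voter, a logistic model makes every precinct total Poisson-Binomial. Rosenman and Viswanathan [17] proposed fitting this model through a Gaussian approximation, and Rosenman [16] studied the curvature of the exact likelihood. The method remains in applied use [6]. The machine learning literature on label proportions gives prediction guarantees for related losses [5, 12, 22].

The closest result, and the strongest we know for this estimator, is Theorem 7 of Fishman and Rosenman [7]. It gives consistency and asymptotic normality as the number of precincts $n$ grows. The proof holds the dimension and a common precinct size $m$ fixed. It assumes identifiability, a nonsingular Hessian, and access to the global optimum of a non-convex objective. Yet the approximation is motivated by large $m$, and in statewide elections $m$ can be comparable to $n$.

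We prove a finite-sample theorem for arbitrary bounded covariates and arbitrary precinct sizes (Theorem 2). It contains their result and adds a Berry–Esseen bound and a comparison with the exact Fisher information. Under independent sampling within precincts, we derive their identifiability and Hessian assumptions (Theorem 3), show that $m=o(n)$ is the threshold for normality (Theorem 4), and compute the global optimum (Theorem 5).

Several of the ideas we use are known. Sandwich covariances for Gaussian pseudo-likelihoods are classical [10], and our quadratic expansion follows the plan of finite-sample likelihood theory [19]. Econometricians have shown that curvature obstructs normality when parameters converge at different rates [1, 2]. Our condition is an analogue of their fourth-root condition. Passing from aggregate fit to individual fit through independence appears in [5, 22], and our truncation argument is a form of the small-ball method [14]. Our initializer applies the kernel of [18] to precinct averages, as in [8].

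App. A contains the examples that establish sharpness. App. B contains the remaining proofs and the algorithm.

## 2. Poisson-Binomial Logistic Regression

Precinct $i\in[n]$ has $m_i\ge1$ voters with covariates $x_{ij}\in\mathbb R^d$. Write $N=\sum_i m_i$ and $\bar m=N/n$, and let $m_{\min},m_{\max}$ be the extreme sizes. With $\sigma(z)=1/(1+e^{-z})$, put
$$p_{ij}(\beta)=\sigma(x_{ij}^\top\beta),\qquad w_{ij}=p_{ij}(1-p_{ij}),\qquad \mu_i=\sum_jp_{ij},\qquad v_i=\sum_jw_{ij}.$$
A star denotes evaluation at the true parameter $\beta^*$. We observe the covariates and the totals $Y_i=\sum_jV_{ij}$.

**Assumption 1 (Realizability and Boundedness)** *Given the covariates, the votes $V_{ij}\sim\mathrm{Bern}(p^*_{ij})$ are independent. Moreover $|x_{ij}|\le1$ and $|\beta^*|\le B-1$, and the parameter space is $\Theta=\{\beta:|\beta|\le B\}$.*

The proofs in [7] also use bounded covariates and a compact parameter space. Throughout, $c$ and $C$ are positive constants that depend only on $B$ and may change from line to line.

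The approximate MLE $\hat\beta$ is any measurable minimizer over $\Theta$ of
$$L(\beta)=\frac12\sum_{i=1}^n\left(\log v_i(\beta)+\frac{(Y_i-\mu_i(\beta))^2}{v_i(\beta)}\right).$$
With the covariates held fixed, the expected excess loss is
$$K(\beta)=\mathbb E[L(\beta)-L(\beta^*)]=\frac12\sum_i\left(\frac{(\mu_i-\mu_i^*)^2}{v_i}+\frac{v_i^*}{v_i}-1-\log\frac{v_i^*}{v_i}\right).\tag{1}$$
Define
$$z_i=\frac{Y_i-\mu_i^*}{\sqrt{v_i^*}},\qquad q_i=\frac{z_i^2-1}{\sqrt2},\qquad a_i=\frac{\nabla\mu_i(\beta^*)}{\sqrt{v_i^*}},\qquad b_i=\frac{\nabla v_i(\beta^*)}{\sqrt2\,v_i^*}.$$
The approximate score and the expected Hessian are
$$S=-\nabla L(\beta^*)=\sum_i(a_iz_i+b_iq_i),\qquad H=\nabla^2K(\beta^*)=\sum_i(a_ia_i^\top+b_ib_i^\top).$$
Let $J=\mathrm{Cov}(S)$, $\Sigma=H^{-1}JH^{-1}$ and $\|h\|_H=(h^\top Hh)^{1/2}$. Let $\hat\Sigma$ be $\Sigma$ computed with $\hat\beta$ in place of $\beta^*$. We write $\mathcal I$ for the Fisher information of the exact Poisson-Binomial likelihood, and set $\hat\Gamma=n^{-1}\sum_im_i^{-1}\sum_jx_{ij}x_{ij}^\top$.

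We measure the strength of identification by
$$\kappa=\inf_{\beta\in\Theta\setminus\{\beta^*\}}\frac{K(\beta)}{|\beta-\beta^*|^2},\qquad\text{and set}\qquad \epsilon=\frac{\sqrt N}{\kappa}.$$
By compactness, $\kappa>0$ exactly when the precinct means and variances identify $\beta^*$ in $\Theta$ and $H$ is nonsingular. These are the two properties assumed in [7].

## 3. Approximation via the Score

A local limit theorem compares probabilities, but the efficiency of an estimator depends on its score. The exact score of a precinct is $\mathbb E[\sum_jx_{ij}(V_{ij}-p_{ij}^*)\mid Y_i]$ [7, 16]. It involves the inclusion probabilities of rejective sampling, which have well-known pointwise expansions [4, 11]. We need a mean-square comparison, which we obtain from an exact identity for pairs of voters.

**Lemma 1 (Score Approximation)** *Let $V_j\sim\mathrm{Bern}(p_j)$ be finitely many independent variables with $0<p_j<1$. Put $\xi_j=V_j-p_j$, $w_j=p_j(1-p_j)$, $v=\sum_jw_j$ and $Z=\sum_j\xi_j$. For real $y_j$, put $\dot\mu=\sum_jw_jy_j$, $\dot v=\sum_jw_j(1-2p_j)y_j$ and $\|y\|_w^2=\sum_jw_jy_j^2$. Then, for an absolute constant $C_0$,*
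$$\Big\|\mathbb E\Big[\sum_jy_j\xi_j\,\Big|\,Z\Big]-\frac{\dot\mu}{v}Z-\frac{\dot v}{2v^2}(Z^2-v)\Big\|_{L^2}\le C_0(1+v^{-1/2})\,\frac{|\dot\mu|+\|y\|_w}{v}.$$

For a random vector $X\in\mathbb R^d$, let $\Delta(X)$ be the supremum of $|P(X\in D)-\mathcal N(0,I)(D)|$ over measurable convex sets $D$. Put
$$\rho=\min\{(d/\kappa)^{1/4},(m_{\max}/\kappa)^{1/2}\},\qquad\omega(r)=d^{1/4}\,r\,\big(d+\log^+(1/r)\big).$$

**Theorem 2 (Consistency, Normality, and Efficiency)** *Fix any covariates and precinct sizes such that Assumption 1 holds and $\kappa>0$. Let $t\ge1$ and $s=d+t$.*

*(i) With probability at least $1-e^{-t}$,*
$$\kappa|\hat\beta-\beta^*|^2\le K(\hat\beta)\le C\big(d\log(2N)+t\big).$$

*(ii) If $\epsilon\sqrt s\le c$, then with probability at least $1-2e^{-t}$ the minimizer is unique and*
$$\|\hat\beta-\beta^*\|_H\le C\sqrt s,\qquad\|\hat\beta-\beta^*-H^{-1}S\|_H\le C\epsilon s,\qquad\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\epsilon\sqrt s.$$

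*(iii) The estimator and the score satisfy*
$$\Delta\big(\Sigma^{-1/2}(\hat\beta-\beta^*)\big)\le C\,\omega(\epsilon+\rho),\qquad\Delta(J^{-1/2}S)\le C\,\omega(\rho).$$

*(iv) The information lost by the approximation satisfies*
$$0\preceq\mathcal I-\Sigma^{-1}\preceq\frac{C}{m_{\min}}\big(\Sigma^{-1}+n\hat\Gamma\big).$$

For fixed $d$, the estimator is therefore asymptotically normal whenever $\kappa/\sqrt N\to\infty$. The number of precincts need not grow. The score is asymptotically normal as soon as $\kappa\to\infty$, so inverting the score test gives valid confidence sets under this weaker condition.

To recover Theorem 7 of [7], take i.i.d. precincts of a fixed size, with an identified population loss and a nonsingular population Hessian. The uniform law of large numbers for $\nabla^2K/n$ and Taylor's formula show that $\kappa/n$ has a positive limit. Thus $\epsilon$ and $\rho$ are of order $n^{-1/2}$, and (iii) gives normality with error $O(n^{-1/2}\log n)$. The limiting covariance is the limit of $n\Sigma$, which should replace the expected Hessian displayed in [7].

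We next show that identifiability need not be assumed when voters are sampled within precincts.

**Assumption 2 (Sampling within Precincts)** *The covariates are independent, and $x_{ij}\sim Q_i$ for arbitrary unknown laws $Q_1,\dots,Q_n$. The matrix $\Gamma=n^{-1}\sum_i\mathbb E_{Q_i}[xx^\top]$ has least eigenvalue $\alpha>0$.*

Random sizes and random laws $Q_i$ are covered by conditioning, so voters may share latent precinct characteristics that affect their covariates. If $\Gamma$ were singular, even the individual ballots would not identify $\beta^*$.

**Theorem 3 (Identifiability)** *Let Assumptions 1 and 2 hold, with $\alpha n\ge Cd\log(2N)$. With probability at least $1-e^{-c\alpha n}$ over the covariates,*
$$\kappa\ge c\alpha n,\qquad\epsilon\le\frac C\alpha\sqrt{\frac{\bar m}{n}},\qquad\mathcal I^{-1}\preceq\Sigma\preceq\Big(1+\frac C{m_{\min}}\Big)\mathcal I^{-1}.$$
*In particular, for fixed $d$ and $\alpha$ bounded below, $\hat\beta$ is consistent if $\log N=o(n)$ and asymptotically normal if $\bar m=o(n)$.*

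The laws $Q_i$ may all be equal. Sampling fluctuations in the composition of precincts are enough to identify $\beta^*$. Neither the condition $\bar m=o(n)$ nor the order of the efficiency loss can be improved.

**Theorem 4 (Sharpness)** *Let all precincts have size $m$.*

*(i) Let the $x_{ij}$ be independent and uniform on $\{(1,0),(0,1)\}$, with $\beta^*=(-1,-1)$ and $B=3$. Let $n\to\infty$ with $\log m=o(n)$. Then $\epsilon\asymp\sqrt{m/n}$ with probability tending to one. The distance $\Delta(\Sigma^{-1/2}(\hat\beta-\beta^*))$, computed given the covariates, tends to zero in probability if and only if $m/n\to0$.*

*(ii) Let $d=1$ and $x_{ij}=1$, and put $p=\sigma(\beta^*)$. As $m\to\infty$,*
$$\mathcal I\,\Sigma=1+\frac{(1-2p)^2}{2p(1-p)\,m}+O(m^{-2}).$$

It remains to compute $\hat\beta$. Identifiability does not rule out spurious local minima, and App. A.3 exhibits one near zero, the starting point used in [7]. Algorithm 1 in App. B.3 finds a starting point by solving two linear systems and then runs Newton's method.

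**Theorem 5 (Global Optimization)** *Let Assumptions 1 and 2 hold, with $n\ge(2m_{\max}/\alpha)^C$. With probability at least $1-Cn^{-1/2}$, the iterates of Algorithm 1 satisfy*
$$\|\beta_k-\hat\beta\|_H\le4^{-k}\|\beta_0-\hat\beta\|_H\qquad(k\ge0).$$
*The initializer takes $O(N^2d+n^3)$ arithmetic and elementary function operations. Each iteration takes $O(Nd^2)$.*

## 4. Conclusion

Under sampling within precincts, the approximate likelihood identifies $\beta^*$ under the same rank condition as ordinary logistic regression. Its optimizer is asymptotically normal up to the sharp threshold $\bar m=o(n)$ and is nearly efficient in large precincts. Our results concern a correctly specified binary model, and their constants depend on the bound $B$ on the logits. The exponent in Theorem 5 also depends on $B$. We have not shown that Algorithm 1 succeeds over the whole range $\bar m=o(n)$.

## References

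[1] I. Andrews and A. Mikusheva. A geometric approach to nonlinear econometric models. *Econometrica*, 84(3), 2016.

[2] B. Antoine and E. Renault. Efficient minimum distance estimation with multiple rates of convergence. *Journal of Econometrics*, 170(2), 2012.

[3] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 10, 1993.

[4] H. Boistard, H. P. Lopuhaä, and A. Ruiz-Gazen. Approximation of rejective sampling inclusion probabilities and application to high order correlations. arXiv:1207.5654, 2012.

[5] R. Busa-Fekete et al. Nearly optimal sample complexity for learning with label proportions. arXiv:2505.05355, 2025.

[6] S. Cannon and E. T. R. Rosenman. Statistical assessments of representational reforms: A case study from Los Angeles. arXiv:2608.17083, 2026.

[7] N. Fishman and E. Rosenman. Estimating vote choice in U.S. elections with approximate Poisson-Binomial logistic regression. In *OPT 2024: Workshop on Optimization for Machine Learning*, 2024.

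[8] S. R. Flaxman, Y.-X. Wang, and A. J. Smola. Who supported Obama in 2012? Ecological inference through distribution regression. In *KDD*, 2015.

[9] L. A. Goodman. Ecological regressions and behavior of individuals. *American Sociological Review*, 1953.

[10] C. Gouriéroux, A. Monfort, and A. Trognon. Pseudo maximum likelihood methods: Theory. *Econometrica*, 52(3), 1984.

[11] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35(4), 1964.

[12] T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu, and M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262, 2026.

[13] C. McCartan and S. Kuriwaki. Identification and semiparametric estimation of conditional means from aggregate data. arXiv:2509.20194, 2025.

[14] S. Mendelson. Learning without concentration. *Journal of the ACM*, 62(3), 2015.

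[15] M. Raič. A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli*, 25(4A), 2019.

[16] E. Rosenman. Some new results for Poisson binomial models. arXiv:1907.09053, 2019.

[17] E. Rosenman and N. Viswanathan. Using Poisson binomial GLMs to reveal voter preferences. arXiv:1802.01053, 2018.

[18] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6), 2011.

[19] V. Spokoiny. Parametric estimation. Finite sample theory. *Annals of Statistics*, 40(6), 2012.

[20] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] F. X. Yu, K. Choromanski, S. Kumar, T. Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.

## Appendix A. Examples

We use Theorems 2 and 3 and the comparison $cH\preceq J\preceq CH$ of Lemma 7. These are proved in App. B without reference to the examples.

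### A.1. Two groups of voters

**Proof of Theorem 4(i)** Let $\pi_i$ be the fraction of precinct $i$ with covariate $(1,0)$. Call a design *good* if
$$\kappa\ge cn\qquad\text{and}\qquad m\sum_i(\pi_i-\tfrac12)^2\le n.$$
The variables $m(\pi_i-\frac12)^2$ have mean $1/4$ and bounded variance. By Theorem 3 and Chebyshev's inequality, the design is good with probability tending to one.

For $u=(1,-1)/\sqrt2$ we have $(u^\top a_i)^2\le m(\pi_i-\frac12)^2$ and $|b_i|\le1$. A good design therefore has $u^\top Hu\le Cn$. It follows that $\kappa\asymp n$ and $\lambda_{\max}(\Sigma)\ge c/n$. This gives the order of $\epsilon$. Sufficiency of $m/n\to0$ follows from Theorem 2(iii).

Suppose necessity fails. Then there are $c_1>0$ and a sequence of good designs with $m\ge c_1n$ along which
$$W_n:=\Sigma^{-1/2}\hat h\Rightarrow\mathcal N(0,I),\qquad\hat h=\hat\beta-\beta^*.$$
We derive a contradiction by computing the fitted overall vote total in two ways.

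By Theorem 2(i), $K(\hat\beta)=o_P(n)$ and $\hat h=o_P(1)$. Put $R_i=Y_i-\mu_i(\hat\beta)$ and $\hat z_i=R_i/\sqrt{v_i(\hat\beta)}$. By (1),
$$\sum_i(\hat z_i-z_i)^2\le C|\hat h|^2\sum_iz_i^2+4K(\hat\beta)=o_P(n).$$
Hence $\sum_i\hat z_i^2=n+o_P(n)$.

With probability tending to one, $\hat\beta$ is interior. Differentiate $L$ at $\hat\beta$ along the curve that raises both $\sigma(\beta_1)$ and $\sigma(\beta_2)$ at unit speed. On this curve $\dot\mu_i=m$. Since $\beta_1^*=\beta_2^*$, we also have $\dot v_i/v_i=\gamma+O(|\hat h|)$ uniformly in $i$, for a constant $\gamma$. The first-order condition gives
$$\sum_i\frac{m}{v_i(\hat\beta)}R_i=\frac12\sum_i\frac{\dot v_i}{v_i}(1-\hat z_i^2)=o_P(n).$$
Let $\hat w=(\sigma'(\hat\beta_1)+\sigma'(\hat\beta_2))/2$. Then
$$m/v_i(\hat\beta)=1/\hat w+O\big(|\pi_i-\tfrac12|\,|\hat h|\big).$$
Cauchy–Schwarz gives $\sum_i|\pi_i-\frac12||R_i|=O_P(n)$. Therefore $\sum_iR_i=o_P(n)=o_P(\sqrt N)$, and
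$$U_n:=N^{-1/2}\sum_i(\mu_i(\hat\beta)-\mu_i^*)=N^{-1/2}\sum_i(Y_i-\mu_i^*)+o_P(1)$$
has a centered normal limit.

On the other hand, $\sigma''(-1)>0$ and the average of the $\pi_i$ tends to $1/2$. By Taylor's formula, with probability tending to one,
$$U_n\ge N^{-1/2}\sum_i\sqrt{v_i^*}\,a_i^\top\hat h+c\sqrt N|\hat h|^2.$$
For every $h$ we have $|N^{-1/2}\sum_i\sqrt{v_i^*}\,a_i^\top h|\le\|h\|_H\le C|\Sigma^{-1/2}h|$. The linear term thus equals $\ell_n^\top W_n$ for deterministic vectors with $|\ell_n|\le C$. If $u_n$ is a top unit eigenvector of $\Sigma$, the quadratic term is at least $c\sqrt{m/n}\,(u_n^\top W_n)^2$.

Pass to a subsequence on which $\ell_n\to\ell$, $u_n\to u_\infty$ and $(U_n,W_n)\Rightarrow(U,W)$. Then, almost surely,
$$U\ge\ell^\top W+c\sqrt{c_1}\,(u_\infty^\top W)^2.$$
Taking expectations gives $0\ge c\sqrt{c_1}$, a contradiction. ∎

### A.2. Identical voters

**Proof of Theorem 4(ii)** The product $\mathcal I\Sigma$ does not depend on $n$, so take $n=1$. Use the notation of Lemma 1 and put $\gamma=1-2p$. Then $\mathcal I=v=mp(1-p)$ and $H=v+\gamma^2/2$. Since $\xi_j^2=w_j+\gamma\xi_j$,
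$$S=Z+\frac{\gamma}{2v}(Z^2-v)=\frac HvZ+\frac\gamma{2v}\sum_{j\ne l}\xi_j\xi_l.$$
The last two terms are orthogonal, so $J=H^2/v+\gamma^2(1-1/m)/2$. Thus $\mathcal I\Sigma=1+\gamma^2v(1-1/m)/(2H^2)$, which has the stated expansion. ∎

### A.3. A spurious local minimum

Let $d=1$ and $B=4$. In every precinct, draw $m$ covariates independently, equal to $1$ with probability $2/5$ and to $-1/2$ otherwise. Set $\beta^*=4\,\mathrm{artanh}(3^{-1/2})\approx2.63$. With $\tau=\tanh(\beta/4)$,
$$\mathbb E\,\sigma(x\beta)-\frac12=\frac{\tau(1-3\tau^2)}{10(1+\tau^2)},$$
which vanishes exactly at $0$ and $\pm\beta^*$. By (1), the expected excess loss per precinct is $O(1)$ at zero and of order $m$ at $\pm1$.

Fix $m$ large and let $n\to\infty$. With probability tending to one, $L(0)<\min\{L(-1),L(1)\}$, so $L$ has a local minimum in $(-1,1)$. Theorem 3 nevertheless applies, and the global minimizer tends to $\beta^*$.

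## Appendix B. Methods

### B.1. Gradients and Hessians

Write $h=\beta-\beta^*$. We use the natural parameters of the Gaussian approximation:
$$f_i=\frac{\sqrt{v_i^*}\,(\mu_i-\mu_i^*)}{v_i},\qquad g_i=\frac{1-r_i}{\sqrt2},\qquad\text{where } r_i=\frac{v_i^*}{v_i}.$$
Let $F=(f_i,g_i)_{i\le n}\in\mathbb R^{2n}$. Expanding the square in $L$ gives
$$L(\beta)-L(\beta^*)=K(\beta)-M(\beta),\tag{2}$$
where
$$K=\frac12\sum_i\Big(\frac{f_i^2}{r_i}+r_i-1-\log r_i\Big),\qquad M=\sum_i(f_iz_i+g_iq_i).$$

On $\Theta$ we have $cm_i\le v_i\le m_i$. The derivatives of $\mu_i$ and $v_i$ up to order three have operator norm at most $Cm_i$. Hence, for $0\le k\le3$,
$$c\le r_i\le C,\qquad\|D^kf_i\|\le C\sqrt{m_i},\qquad\|D^kg_i\|\le C,\qquad c|F|^2\le K\le C|F|^2.\tag{3}$$
The matrix $A=DF(\beta^*)$ has rows $a_i^\top,b_i^\top$. Thus $H=A^\top A$ and $\nabla M(\beta^*)=S$, and Taylor's formula gives
$$\|DF(\beta)-A\|\le C\sqrt N|h|,\qquad|F(\beta)-Ah|\le C\sqrt N|h|^2.\tag{4}$$
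The definition of $\kappa$ and (3) also give
$$2\kappa I\preceq H\preceq CN\,I,\qquad\text{and hence}\qquad\kappa^{-1/2}\le C\epsilon.\tag{5}$$

**Lemma 6** *If $\beta\in\Theta$ and $R=\|h\|_H\le1/\epsilon$, then $\|H^{-1/2}\nabla^2K(\beta)H^{-1/2}-I\|\le C\epsilon R$.*

**Proof** Fix $u$ with $\|u\|_H=1$, and let dots denote derivatives at $\beta$ along $u$. We have $|u|\le\kappa^{-1/2}$ and $|h|\le R\kappa^{-1/2}$. So (3)–(5) give
$$|F|\le CR,\qquad|\dot F-Au|\le C\epsilon R,\qquad|\ddot F|\le C\epsilon,$$
$$|r_i-1|\le C\epsilon R,\qquad|\dot g_i|\le C\epsilon,\qquad|\ddot g_i|\le C\epsilon^2.$$
Differentiating $K$ twice, with $r_i=1-\sqrt2g_i$, yields
$$\ddot K=\sum_i\left(\frac{\dot f_i^2}{r_i}+\frac{\dot g_i^2}{r_i^2}+\frac{2\sqrt2f_i\dot f_i\dot g_i}{r_i^2}+\frac{f_i\ddot f_i+g_i\ddot g_i}{r_i}+\frac{2f_i^2\dot g_i^2}{r_i^3}+\frac{f_i^2\ddot g_i}{\sqrt2\,r_i^2}\right).$$
Since $|Au|=1$, the first two terms sum to $1+O(\epsilon R)$. The next two sum to $O(\epsilon R)$ by Cauchy–Schwarz. The last two sum to $O(\epsilon^2R^2)$. ∎

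**Lemma 7** *We have $cH\preceq J\preceq CH$. Consequently $cH\preceq\Sigma^{-1}\preceq CH$.*

**Proof** By Hoeffding's lemma and $v_i^*\ge cm_i$, each $z_i$ has sub-Gaussian norm at most $C$. This gives the upper bound on $J$.

For the lower bound, consider one precinct in the notation of Lemma 1. We have
$$Z^2-v=\sum_j(1-2p_j)\xi_j+\sum_{j\ne l}\xi_j\xi_l.\tag{6}$$
The last sum is orthogonal to all linear functions of the votes. If $m_i\ge2$, its variance is $2\sum_{j\ne l}w_jw_l\ge cv^2$. So $X=\lambda_1z_i+\lambda_2q_i$ satisfies $|\lambda_2|\le C\|X\|_{L^2}$. The triangle inequality then gives $|\lambda_1|\le C\|X\|_{L^2}$, so $\mathrm{Cov}(z_i,q_i)\succeq cI$.

If $m_i=1$, then $q_i=\gamma z_i$ and $b_i=\gamma a_i$ with $\gamma=(1-2p_1)/\sqrt{2w_1}$. The precinct contributes $(1+\gamma^2)^2a_ia_i^\top$ to $J$ and $(1+\gamma^2)a_ia_i^\top$ to $H$. Summing over precincts proves the lemma. ∎

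### B.2. Statistical Results

#### B.2.1. Concentration

The $z_i$ are independent and uniformly sub-Gaussian, and the $q_i$ are independent, centered and uniformly sub-exponential. Apply the Hoeffding and Bernstein inequalities [21, Chapter 2] to the two families separately. For deterministic $y,y'\in\mathbb R^n$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$\Big|\sum_i(y_iz_i+y_i'q_i)\Big|\le C\Big(\sqrt{t(|y|^2+|y'|^2)}+t\max_i|y_i'|\Big).\tag{7}$$

**Lemma 8** *Let $t\ge1$ and $s=d+t$. With probability at least $1-2e^{-t}$,*
$$|H^{-1/2}S|\le C(\sqrt s+s/\sqrt\kappa),\qquad\sup_\Theta\|\nabla^2M\|\le C(\sqrt{Ns}+s).$$

**Proof** For a unit vector $u$, the coefficient vector of $u^\top H^{-1/2}S$ is $AH^{-1/2}u$. It has norm one, and its entries multiplying the $q_i$ are at most $C/\sqrt\kappa$. Apply (7) on a $1/2$-net of the sphere, of size at most $5^d$, to get the first bound.

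For the second, consider $u^\top\nabla^2M(\beta)u$ for $\beta\in\Theta$ and $|u|\le1$. By (3), an increment over distance $\delta$ has a coefficient vector of norm at most $C\delta\sqrt N$. Its entries multiplying the $q_i$ are at most $C\delta$. The values themselves satisfy these bounds with $\delta=1$.

For $k\ge0$, take a $2^{-k}$-net of the index set, of size at most $(C2^k)^{2d}$. Apply (7) with $t_k=C(k+1)s$ to the increments between points of nets $k$ and $k+1$ at distance at most $2^{1-k}$. Apply it with $t_0$ to the values on the coarsest net. The failure probabilities sum to at most $e^{-t}$. Telescoping bounds the supremum by
$$C\sum_k2^{-k}(\sqrt{Nt_k}+t_k)\le C(\sqrt{Ns}+s).\qquad∎$$

#### B.2.2. Consistency and Asymptotic Normality

**Proof of Theorem 2(i)** Take a $1/N$-net of $\Theta$ of size at most $(3BN)^d$, and put $t'=t+d\log(3BN)$. By (3) and (7), with probability at least $1-e^{-t}$, every point of the net satisfies
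$$M\le C\sqrt{Kt'}+Ct'\le K/2+Ct'.$$
Since $|z_i|\le C\sqrt{m_i}$ and $|q_i|\le Cm_i$, both $K$ and $M$ are $CN$-Lipschitz. The bound $M\le K/2+Ct'$ therefore extends to $\Theta$. By (2), $K(\hat\beta)\le M(\hat\beta)$, so $K(\hat\beta)\le Ct'$. ∎

**Proof of Theorem 2(ii)** For small $c$, the hypothesis and (5) give $s\le\min(\kappa,N)$. Work on the event of Lemma 8, whose bounds become $C\sqrt s$ and $C\sqrt{Ns}$.

We first localize the minimizers. Let $\hat h=\hat\beta-\beta^*$ and $\hat K=K(\hat\beta)$ for any minimizer. The definition of $\kappa$ gives $\sqrt N|\hat h|^2\le\epsilon\hat K$. By (3) and (4),
$$\|\hat h\|_H=|A\hat h|\le C\sqrt{\hat K}+C\epsilon\hat K.$$
By (2) and Taylor's formula,
$$\hat K\le M(\hat\beta)\le C\sqrt s\,\|\hat h\|_H+C\sqrt{Ns}\,|\hat h|^2\le C\sqrt{s\hat K}+C\epsilon\sqrt s\,\hat K.$$
The last term is at most $\hat K/2$ for small $c$. Hence $\hat K\le Cs$ and $\|\hat h\|_H\le C\sqrt s$.

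Next, Lemmas 6 and 8 give
$$\|H^{-1/2}\nabla^2L(\beta)H^{-1/2}-I\|\le C\epsilon(\|h\|_H+\sqrt s)\qquad(\beta\in\Theta,\ \|h\|_H\le1/\epsilon).\tag{8}$$
Let $\mathcal E=\{\beta:\|\beta-\beta^*\|_H\le c_0/\epsilon\}$. By (5), this ellipsoid lies in the interior of $\Theta$ when $c_0=c_0(B)$ is small. Choosing first $c_0$ and then $c$ small enough, we obtain
$$\tfrac9{10}H\preceq\nabla^2L\preceq\tfrac{11}{10}H\ \text{ on }\mathcal E,\qquad\|\hat h\|_H\le\frac{c_0}{4\epsilon}.\tag{9}$$
So the minimizer is unique, and its first-order condition reads
$$S=\int_0^1\nabla^2L(\beta^*+\tau\hat h)\,\hat h\,d\tau.$$
Now (8) gives $\|\hat h-H^{-1}S\|_H\le C\epsilon s$.

Finally, regard $a_i,b_i$ and $\mathrm{Cov}(z_i,q_i)$ as functions of the true parameter, and let hats denote their values at $\hat\beta$. The vectors are $C\sqrt{m_i}$-Lipschitz, so
$$\|(\hat A-A)H^{-1/2}\|\le C\sqrt{N/\kappa}\,|\hat h|\le C\epsilon\sqrt s.$$
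The entries of the covariance are
$$1,\qquad\frac{\sum_jw_{ij}(1-2p_{ij})}{\sqrt2\,v_i^{3/2}},\qquad1+\frac{\sum_jw_{ij}(1-6w_{ij})}{2v_i^2}.$$
They are bounded and $C$-Lipschitz, and $|\hat h|\le C\epsilon\sqrt s$. After multiplication on both sides by $H^{-1/2}$, the differences $\hat H-H$ and $\hat J-J$ therefore have norm at most $C\epsilon\sqrt s$. Together with Lemma 7, this gives the bound on $\hat\Sigma$. ∎

**Proof of Theorem 2(iii)** We use two published facts. If $W=\sum_kX_k$ has independent centered summands and identity covariance, then [15, Theorem 1.1] gives
$$\Delta(W)\le(42d^{1/4}+16)\sum_k\mathbb E|X_k|^3.\tag{10}$$
Also, the inner and outer shells of width $r$ of a convex set each have standard Gaussian measure at most $4d^{1/4}r$ ([3]; see [15, Proposition 1.1]). It follows that
$$\Delta(X)\le\Delta(W)+4d^{1/4}r+P(|X-W|>r).\tag{11}$$

We may assume that $\rho$ is below a small constant, since otherwise both claims are trivial. Then $\kappa\ge1$ and $\kappa^{-1/2}\le\rho$.

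A single precinct may carry much of the information, so we split such precincts into their voters. Call $i$ *heavy* if $|H^{-1/2}a_i|>\rho$. Since
$$\sum_i\big(|H^{-1/2}a_i|^2+|H^{-1/2}b_i|^2\big)=d,\tag{12}$$
there are at most $d/\rho^2$ heavy precincts. Since $|a_i|\le\sqrt{v_i^*}$, there are none if $\rho=(m_{\max}/\kappa)^{1/2}$. Whichever term defines $\rho$, their number is at most $\kappa\rho^2$.

Let $T=\sum_{i\text{ heavy}}b_iq_i$. For unit $u$, the coefficient vector of $u^\top J^{-1/2}T$ has norm at most $C\rho$. Hence $\Omega=\mathrm{Cov}(J^{-1/2}(S-T))$ satisfies $\|\Omega-I\|\le C\rho$. By (7) and a net of the sphere, $|J^{-1/2}T|\le C\rho s$ with probability at least $1-e^{-t}$. Put $W=\Omega^{-1/2}J^{-1/2}(S-T)$. Using Lemmas 7 and 8, we get for every $t\ge1$
$$P\big(|W-J^{-1/2}S|>C\rho s\big)\le3e^{-t}.\tag{13}$$

Write $W$ as a sum of independent vectors, one for each voter in a heavy precinct and one for each other precinct. The third absolute moments from a heavy precinct sum to at most
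$$C|H^{-1/2}a_i|^3/\sqrt{v_i^*}\le C\rho|H^{-1/2}a_i|^2.$$
Any other precinct contributes at most
$$C\big(|H^{-1/2}a_i|^3+|H^{-1/2}b_i|^3\big)\le C\rho\big(|H^{-1/2}a_i|^2+|H^{-1/2}b_i|^2\big).$$
By (10) and (12), $\Delta(W)\le Cd^{5/4}\rho$. Applying (11) and (13) with $t=\log(e/\rho)$ proves the bound for the score.

For the estimator, we may assume that $\omega(\epsilon+\rho)$ is below a small constant. Then part (ii) applies with $t=\log(e/(\epsilon+\rho))$. Combined with (13), it gives
$$|J^{-1/2}H\hat h-W|\le C(\epsilon+\rho)s$$
outside an event of probability at most $5e^{-t}$. By (11), $\Delta(J^{-1/2}H\hat h)\le C\omega(\epsilon+\rho)$. The matrix $\Sigma^{-1/2}H^{-1}J^{1/2}$ is orthogonal, so the same bound holds for $\Sigma^{-1/2}\hat h$. ∎

#### B.2.3. Efficiency

**Proof of Lemma 1** Constants in this proof are absolute. Write $X\equiv X'$ when $\mathbb E[X\mid Z]=\mathbb E[X'\mid Z]$. For $j\ne l$ and any function $G$ of the other votes,
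$$G\,(w_l\xi_j-w_j\xi_l)\equiv(p_l-p_j)\,G\,\xi_j\xi_l.\tag{14}$$
To check this, condition on the other votes. Any function of $Z$ then has the form $\varphi_0+\varphi_1(V_j+V_l)+\varphi_2V_jV_l$. Its product with either side of (14) has expectation $G\,w_jw_l(p_l-p_j)\varphi_2$.

For sequences $g,e$, put $[g,e]=\sum_{j\ne l}g_je_l\xi_j\xi_l$. We claim that if $\sum_jw_jg_j=0$ and $\max_l|e_l|\le1$, then
$$\big\|\mathbb E\big([g,e]\mid Z\big)\big\|_{L^2}\le(\sqrt6+v^{-1/2})\|g\|_w.\tag{15}$$
Summing over the free index in each term, and using $\sum_jw_jg_j=0$, gives
$$\sum_{j,k,l\text{ distinct}}g_je_l\xi_l(w_k\xi_j-w_j\xi_k)=v[g,e]-\sum_{j\ne l}(g_j-g_l)w_le_l\xi_j\xi_l.$$
By (14), therefore,
$$v[g,e]\equiv\sum_{j\ne l}(g_j-g_l)w_le_l\xi_j\xi_l+\sum_{j,k,l\text{ distinct}}g_je_l(p_k-p_j)\xi_j\xi_k\xi_l.$$
Products of the $\xi_j$ over different index sets are orthogonal. Each set occurs twice in the first sum and six times in the second. The squared $L^2$ norms of the two sums are thus at most $v\|g\|_w^2$ and $6v^2\|g\|_w^2$. Conditional expectation contracts $L^2$, which proves (15).

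Now put
$$\bar p=\frac1v\sum_jw_jp_j,\qquad\tilde p_j=p_j-\bar p,\qquad\tilde y_j=y_j-\frac{\dot\mu}v,\qquad\theta=\frac1v\sum_jw_j\tilde y_j\tilde p_j.$$
Since $\sum_jw_j\tilde y_j=0$, another application of (14) gives
$$v\sum_j\tilde y_j\xi_j=\sum_{j\ne l}\tilde y_j(w_l\xi_j-w_j\xi_l)\equiv[\tilde y,\tilde p]-[\tilde y\tilde p-\theta,1]-\theta[1,1].$$
The sequences $\tilde y$ and $\tilde y\tilde p-\theta$ are centered under the weights $w_j$ and have $w$-norm at most $\|y\|_w$. So (15) applies to the first two brackets. For the third, (6) shows that $[1,1]$ differs from $Z^2-v$ by a term of $L^2$ norm at most $\sqrt v$, while $|\theta|\le\|y\|_w/\sqrt v$. Hence
$$\Big\|\mathbb E\Big[\sum_jy_j\xi_j\,\Big|\,Z\Big]-\frac{\dot\mu}vZ+\frac\theta v(Z^2-v)\Big\|_{L^2}\le C(1+v^{-1/2})\frac{\|y\|_w}v.$$
Finally, $\dot v=(1-2\bar p)\dot\mu-2v\theta$, and (6) gives $\mathbb E(Z^2-v)^2\le2v^2+v$. Replacing $-\theta/v$ by $\dot v/(2v^2)$ adds an error of at most $(1+v^{-1/2})|\dot\mu|/v$. ∎

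**Proof of Theorem 2(iv)** Let $S^{\rm ex}$ be the exact score, so that $\mathcal I=\mathrm{Cov}(S^{\rm ex})$. For every $\beta$ we have $\mathbb E_\beta\nabla L(\beta)=0$. Differentiating this finite sum at $\beta^*$ gives $\mathrm{Cov}(S,S^{\rm ex})=H$. The best linear predictor of $S^{\rm ex}$ from $S$ is therefore $HJ^{-1}S$, and
$$0\preceq\mathcal I-\Sigma^{-1}=\mathrm{Cov}(S^{\rm ex}-HJ^{-1}S)\preceq\mathrm{Cov}(S^{\rm ex}-S).$$
Fix $u$ and apply Lemma 1 in each precinct with $y_j=u^\top x_{ij}$. The errors are independent and centered, and $v_i^*\ge cm_i$. Thus
$$u^\top\mathrm{Cov}(S^{\rm ex}-S)u\le\sum_i\frac C{m_i}\Big((u^\top a_i)^2+\frac1{m_i}\sum_j(u^\top x_{ij})^2\Big)\le\frac C{m_{\min}}u^\top(H+n\hat\Gamma)u.$$
Lemma 7 gives $H\preceq C\Sigma^{-1}$, which completes the proof. ∎

#### B.2.4. Identifiability

**Proof of Theorem 3** For a unit vector $u$ and $\beta\in\Theta$, define
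$$G(x)=(u^\top x)\int_0^1\sigma'\big(x^\top(\beta^*+\tau h)\big)\,d\tau,\qquad X_i=m_i^{-1/2}\sum_jG(x_{ij}).$$
Then $c|u^\top x|\le|G(x)|\le1$. When $u=h/|h|$, we have $\mu_i-\mu_i^*=\sqrt{m_i}\,|h|X_i$, so (1) gives
$$K(\beta)\ge\tfrac12|h|^2\sum_i\min(1,X_i^2).\tag{16}$$

Fix $u,\beta$ and $i$. Let $\nu$ and $\varsigma^2$ be the mean and variance of $G$ under $Q_i$, and put $e=\mathbb EX_i^2$. Independence gives
$$e=m_i\nu^2+\varsigma^2\ge\mathbb E_{Q_i}G^2,\qquad\mathbb EX_i^4\le8m_i^2\nu^4+8(3\varsigma^4+4\varsigma^2)\le32(e^2+e).$$
Apply Cauchy–Schwarz to $X_i^2=\min(1,X_i^2)^{1/2}\max(X_i^2,X_i^4)^{1/2}$. This yields
$$\mathbb E\min(1,X_i^2)\ge\frac e{33(1+e)}\ge\frac1{66}\mathbb E_{Q_i}G^2\ge c\,\mathbb E_{Q_i}(u^\top x)^2,$$
uniformly in $m_i$. By the multiplicative Chernoff bound for independent $[0,1]$-valued variables,
$$\sum_i\min(1,X_i^2)\ge cn\,u^\top\Gamma u\tag{17}$$
with probability at least $1-e^{-c\alpha n}$.

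Both sides of (17) are $Cn\sqrt N$-Lipschitz in $(u,\beta)$. A net of mesh $c\alpha/\sqrt N$ has at most $(C\sqrt N/\alpha)^{2d}$ points. The hypothesis implies $1/\alpha\le N$, so the logarithm of this number is at most $Cd\log(2N)$. A union bound therefore gives (17) for all $(u,\beta)$ at once, with smaller constants.

The same net argument, with both Chernoff tails applied to $m_i^{-1}\sum_j(u^\top x_{ij})^2\in[0,1]$, gives
$$\tfrac14\Gamma\preceq\hat\Gamma\preceq4\Gamma.\tag{18}$$
The total failure probability is at most $e^{-c\alpha n}$.

By (16) and (17), $K(\beta)\ge cn\,h^\top\Gamma h$ on $\Theta$. This gives the bounds on $\kappa$ and $\epsilon$, and also $H\succeq cn\Gamma$. By (18) and Lemma 7, $n\hat\Gamma\preceq C\Sigma^{-1}$. Theorem 2(iv) now gives
$$\Sigma^{-1}\preceq\mathcal I\preceq(1+C/m_{\min})\Sigma^{-1},$$
and inverting proves the efficiency bound. The asymptotic statements follow from Theorem 2(i) and (iii). ∎

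### B.3. Optimization

The initializer fits the precinct vote shares by kernel ridge regression. It then regresses the fitted individual logits on the covariates. Let $\mathsf k(x,x')=(1-x^\top x'/2)^{-1}$.

**Algorithm 1**

1. Form the $n\times n$ matrix $\mathsf G_{ii'}=(m_im_{i'})^{-1}\sum_{j,j'}\mathsf k(x_{ij},x_{i'j'})$. Solve $(\mathsf G+n^{3/4}I)\nu=(Y_i/m_i)_{i\le n}$.
2. Put $\hat p(x)=\sum_i\nu_im_i^{-1}\sum_j\mathsf k(x_{ij},x)$. Clip each $\hat p(x_{ij})$ to $[\sigma(-B),\sigma(B)]$, and let $\eta_{ij}$ be the logit of the result.
3. Let $\beta_0$ minimize $\sum_im_i^{-1}\sum_j(\eta_{ij}-x_{ij}^\top\beta)^2$ over $\mathbb R^d$.
4. Iterate $\beta_{k+1}=\beta_k-\nabla^2L(\beta_k)^{-1}\nabla L(\beta_k)$.

**Proof of Theorem 5** Since $\mathrm{tr}\,\Gamma\le1$, we have $d\le1/\alpha$. Taking the exponent in the hypothesis large makes $n$ large and bounds $d$, $m_{\max}$ and $1/\alpha$ by an arbitrarily small power of $n$. Theorem 3 then applies, and so does Theorem 2(ii) with $t=\log n$. We work on their events, so (9) and (18) hold.

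*Approximation.* The kernel has feature map $\phi(x)=(2^{-r/2}x^{\otimes r})_{r\ge0}$, with $\|\phi(x)\|^2\le2$. The function $y\mapsto\sigma(|\beta^*|y)$ is analytic and bounded by one on the strip $|\mathrm{Im}\,y|\le\pi/(2B)$. By [20, Theorem 8.1], its $r$th Chebyshev coefficient on $[-1,1]$ is at most $2e^{-cr}$ in absolute value.

The monomial coefficients of the $r$th Chebyshev polynomial have absolute sum at most $3^r$, by the three-term recurrence. For unit $u$, the monomial $(u^\top x)^r$ is represented by a vector of norm $2^{r/2}$ in feature space. Since $3\sqrt2<5$, truncating the Chebyshev series at degree $\lfloor\log n/(16\log5)\rfloor$ gives a vector $\theta_0$ with
$$\|\theta_0\|\le Cn^{1/16},\qquad\delta:=\sup_{|x|\le1}|\langle\theta_0,\phi(x)\rangle-\sigma(x^\top\beta^*)|\le Cn^{-c}.$$

*Ridge regression.* Put $\lambda=n^{-1/4}$ and $\Phi_i=m_i^{-1}\sum_j\phi(x_{ij})$. Define
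$$\mathsf T=\frac1n\sum_i\Phi_i\otimes\Phi_i,\qquad\mathsf P=\frac1n\sum_i\frac1{m_i}\sum_j\phi(x_{ij})\otimes\phi(x_{ij}),\qquad\zeta=\frac1n\sum_i\frac{Y_i-\mu_i^*}{m_i}\Phi_i.$$
These are averages of independent bounded elements of Hilbert spaces, using the Hilbert–Schmidt norm for operators, and $\mathbb E\zeta=0$. By Chebyshev's inequality, with probability at least $1-Cn^{-1/2}$, each is within $\lambda$ of its mean.

Independence within precincts gives
$$\mathbb E[\Phi_i\otimes\Phi_i]=m_i^{-1}\mathbb E_{Q_i}[\phi\otimes\phi]+(1-m_i^{-1})\,\mathbb E_{Q_i}\phi\otimes\mathbb E_{Q_i}\phi.$$
Hence $\mathbb E\mathsf P\preceq m_{\max}\mathbb E\mathsf T$, and on the event above
$$\mathsf P\preceq2m_{\max}(\mathsf T+\lambda I).\tag{19}$$

Step 1 is the dual form of ridge regression. That is, $\hat p=\langle\hat\theta,\phi\rangle$, where $(\mathsf T+\lambda I)\hat\theta=n^{-1}\sum_i(Y_i/m_i)\Phi_i$. So $\psi=\hat\theta-\theta_0$ satisfies
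$$(\mathsf T+\lambda I)\psi=\zeta+\frac1n\sum_i\delta_i\Phi_i-\lambda\theta_0,\qquad|\delta_i|\le\delta.$$
Taking the inner product with $\psi$ and applying Cauchy–Schwarz gives
$$\langle\psi,(\mathsf T+\lambda I)\psi\rangle^{1/2}\le\lambda^{-1/2}\|\zeta\|+\delta+\lambda^{1/2}\|\theta_0\|\le Cn^{-c}.$$
Write $\|y\|_n^2=n^{-1}\sum_im_i^{-1}\sum_jy_{ij}^2$. By (19), $\|\hat p-p^*\|_n\le C\sqrt{m_{\max}}\,n^{-c}$.

*The starting point.* Clipping does not increase the distance to $p^*$, and the logit is $C$-Lipschitz on the clipping interval. Step 3 is an orthogonal projection for $\|\cdot\|_n$. With (18), these facts give
$$|\beta_0-\beta^*|\le C\sqrt{m_{\max}/\alpha}\;n^{-c}.$$
By (5) and Theorem 3,
$$\epsilon\|\beta_0-\beta^*\|_H\le C\frac N\kappa|\beta_0-\beta^*|\le C(m_{\max}/\alpha)^{3/2}n^{-c}\le\frac{c_0}4,$$
once the exponent in the hypothesis is large enough.

*Newton's method.* Suppose $\beta_k\in\mathcal E$, and let $\bar H_k$ be the average of $\nabla^2L$ on the segment from $\hat\beta$ to $\beta_k$. Then
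$$\beta_{k+1}-\hat\beta=\nabla^2L(\beta_k)^{-1}\big(\nabla^2L(\beta_k)-\bar H_k\big)(\beta_k-\hat\beta).$$
By (9), this step multiplies the $H$-norm of the error by at most $2/9<1/4$. By induction,
$$\|\beta_{k+1}-\beta^*\|_H\le\|\beta_0-\hat\beta\|_H+\|\hat\beta-\beta^*\|_H\le\frac{3c_0}{4\epsilon},$$
so every iterate stays in $\mathcal E$.

The kernel evaluations cost $O(N^2d)$, and the first linear system costs $O(n^3)$. Since $d\le N$, Step 3 and each Newton step cost $O(Nd^2)$. ∎
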